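# THE EXACT CONVERGENCE REGION OF A NESTED ALGORITHM FOR MINIMIZATION AND FIXED POINT PROBLEMS ON CONVEX RIEMANNIAN DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Wang, Zhao and Tang used resolvents and $m$ nested geodesic averages to solve common minimization and $k$-demicontractive fixed point problems in Hadamard manifolds. For $0\le k<1$, we determine exactly when their algorithm, with proximal parameters and weights bounded away from zero, converges for all solvable problems with demiclosed mappings. The domain may be any closed convex set with nonempty interior and no pair of cut points, in a complete Riemannian manifold of finite dimension at least two. The critical value of $k$ is $c(\delta+(1-\delta)\mu)$. Here $c$ is the convexity constant of the squared distance, $\delta$ is the relaxation parameter, and $\mu$ is the least eigenvalue of a tridiagonal pencil formed from upper bounds for the weights. Above this value, a single smooth mapping produces an attracting cycle. We also settle the critical case. In Hadamard manifolds with $m\ge2$ and constant weights, convergence persists there, but the worst-case best residual after $N$ steps has exact order $N^{-1/4}$.

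**Keywords.** Demicontractive mapping; Hadamard manifold; Kuhfittig iteration; Proximal point algorithm; Sharp parameter range.

## 1. Introduction

In 1977, Hicks and Kubicek [9] and Măruşter [14] studied the Mann iteration for $k$-demicontractive mappings in Hilbert spaces, with steps smaller than $1-k$. In 1981, Kuhfittig [11] introduced a nested iteration for finitely many nonexpansive mappings. For two equal mappings it has the form of Ishikawa's iteration [10]. The proximal point and Mann iterations were later carried over to Hadamard manifolds [6, 13].

In 2022, Chang, Wang, Zhao and Tang [4] combined these methods. Write $[x,y]_t=\exp_x(t\exp_x^{-1}y)$. Given convex functions $f_i$ with resolvents $J_\lambda^{f_i}$ and $k$-demicontractive mappings $T_i$ on a convex set $C$, put $K_ix=[x,T_ix]_{1-\delta}$. Their algorithm is

$$
\begin{cases}
y_n^{(0)}=u_n=J^{f_m}_{\lambda_n}\circ\cdots\circ J^{f_1}_{\lambda_n}(x_n),\\
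y_n^{(i)}=[u_n,K_iy_n^{(i-1)}]_{\beta_n^{(i)}},\quad i=1,\dots,m,\\
x_{n+1}=y_n^{(m)}.
\end{cases}\tag{1.1}
$$

Theorem 3.1 of [4] gives convergence to a point of

$$\Omega=\bigcap_{i=1}^m\big(\arg\min_C f_i\cap Fix(T_i)\big).$$

It assumes that the manifold is Hadamard, $k\le\delta<1$, $\Omega\ne\emptyset$, the $T_i$ are demiclosed at zero, $\inf\lambda_n>0$, and the weights stay in a compact subset of $(0,1)$. The curvature assumption and the inequality $k\le\delta$ together make each $K_i$ quasinonexpansive.

Two lines of work bear on these assumptions. In Hilbert spaces, Bartz, Dao and Phan [2] and Giselsson and Moursi [7] found composition rules for over-relaxed nonexpansive mappings. Cegielski [3, Theorem 3.8] obtained the rule for two relaxed cutters, a class that contains the demicontractive mappings, and proved its constant optimal in dimension at least two. Iterating these rules gives a sufficient condition for the nested part of (1.1) in flat space. In curved spaces, Ariza-Ruiz, López-Acedo and Nicolae [1] and Lauster and Luke [12] derived convergence results for compositions from uniform convexity of the distance, as studied by Ohta [15]. We know of no earlier necessary and sufficient condition for (1.1) on a given curved domain.

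This article provides one. For $\beta\in(0,1)^m$, define

$$
A(\xi)=\sum_{i=1}^m(1-\beta_i)\xi_i^2,\qquad
B(\xi)=\xi_1^2+\sum_{i=2}^m\big(\xi_i+\sqrt{\beta_{i-1}}\,\xi_{i-1}\big)^2,\qquad
\mu(\beta)=\min_{\xi\ne0}\frac{A(\xi)}{B(\xi)}.
$$

Let $c$ be the infimum of the eigenvalues of $\frac12\mathrm{Hess}\,d^2(\cdot,p)$ on $C$, over all $p\in C$. On the domains specified in Section 2, and for weights $\beta_n^{(i)}\le\beta_i$ bounded away from zero, the critical demicontractive constant is

$$k^*=c\,\big(\delta+(1-\delta)\mu(\beta)\big).\tag{1.2}$$

The sufficiency proof uses convexity estimates of the kind found in [4, 12]. The main additions are a matching counterexample on every such domain and the analysis of $k=k^*$. In dimension at least two, the formula has the following consequences.

- Among complete simply connected manifolds without conjugate points, the theorem of [4] with $C=M$ and $k=\delta>0$ holds only on Hadamard manifolds.
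- On Hadamard manifolds the relaxation can be omitted. With $\delta=0$ and weights at most $b<1$, convergence holds for all $m$ exactly when $b\le\big(\frac{1-k}{1+k}\big)^2$.
- If $c>0$ and $k>c\delta$, every choice of $\beta$ that guarantees convergence makes the algorithm exponentially slow in $m$ on some problem.

## 2. Preliminaries

Let $M$ be a complete connected Riemannian manifold of finite dimension at least two. We refer to [17] for standard Riemannian geometry.

Call $C\subset M$ *admissible* if it is closed, has nonempty interior, contains no cut point of any of its points, and contains the minimal geodesic $[x,y]$ between any two of its points. In a Hadamard manifold, every closed convex set with nonempty interior is admissible. If $M$ is simply connected and has no conjugate points, then $M$ itself is admissible.

From now on $C$ is admissible. Then $\exp_x^{-1}y$ and $d^2(x,y)$ are smooth near $C\times C$. The interior of $C$ is dense in $C$, because $z\mapsto[x,z]_t$ is a local diffeomorphism on the interior for $x\in C$ and $0<t\le1$. Put $h_p=d^2(\cdot,p)$ and

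$$c=\inf\{\tfrac12\mathrm{Hess}\,h_p(v,v):\ p,x\in C,\ v\in T_xM,\ \|v\|=1\}.$$

The operator $\frac12\mathrm{Hess}\,h_p$ is the identity at $p$. Elsewhere it has $\nabla h_p$ as an eigenvector with eigenvalue $1$. Thus $-\infty\le c\le1$. In a Hadamard manifold $c=1$, by Hessian comparison.

Call $C$ *degenerate* if $c=0$ and some $h_p$, $p\in C$, is constant on a nontrivial segment in $C$. An octant of the unit two-sphere is an example.

A mapping $T:C\to C$ is *$k$-demicontractive* if $Fix(T)\neq\emptyset$ and

$$h_p(Tx)\le h_p(x)+k\,d^2(x,Tx),\qquad x\in C,\ p\in Fix(T).$$

It is *demiclosed at zero* if $x_n\to x$ and $d(x_n,Tx_n)\to0$ imply $Tx=x$.

**Lemma 2.1.** *(i) If $c>-\infty$, then for $p,x,y\in C$ and $t\in[0,1]$,*

$$h_p([x,y]_t)\le(1-t)h_p(x)+th_p(y)-c\,t(1-t)d^2(x,y).\tag{2.1}$$

*(ii) If $-\infty<c<1$ and equality holds in (2.1) with $x\ne y$ and $0<t<1$, then $C$ is degenerate. Hence every $h_p$ is strictly convex if $c\ge0$ and $C$ is not degenerate.*

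*(iii) For each $c'>c$ there are distinct interior points $p,o$ of $C$ and a unit vector $v\in T_oM$ such that*

$$v\perp\nabla h_p(o),\qquad c_0:=\tfrac12\mathrm{Hess}\,h_p(v,v)<c'.$$

*Proof.* Parametrize $[x,y]$ by a unit speed geodesic $\gamma$. The function $h_p(\gamma(s))-cs^2$ is convex, which gives (i).

In (ii) this function is affine. Thus $\gamma'$ is everywhere an eigenvector of $\frac12\mathrm{Hess}\,h_p$ with eigenvalue $c\ne1$, and so it is orthogonal to $\nabla h_p$. Therefore $h_p\circ\gamma$ is constant and $c=0$.

For (iii), suppose first that $c<1$. By density, there are interior points $p,o$ for which the least eigenvalue is below $\min\{c',1\}$. Take a corresponding unit eigenvector. If $c=1$, take $o\neq p$ close to an interior point $p$, and any unit vector $v\perp\nabla h_p(o)$. □

**Lemma 2.2.** *(i) The minimizers of $A/B$ are the nonzero multiples of one vector with positive entries. Moreover, $0<\mu(\beta)\le1-\beta_m$, and $\mu(\beta)\le\frac{1-\beta_i}{1+\beta_i}$ for $i<m$.*

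*(ii) The function $\mu$ is nonincreasing in each $\beta_i$, and $\mu(\beta_1,\dots,\beta_j)\ge\mu(\beta)$ for $j\le m$.*

*(iii) If all $\beta_i$ equal $b$, then*

$$\mu(\beta)=\frac{1-b}{1+b+2\sqrt b\cos\varphi_m},$$

*where $\varphi_m$ is the unique root of $\sin((m+1)\varphi)+\sqrt b\sin(m\varphi)=0$ in $\big(\frac{\pi}{m+1},\frac\pi m\big)$.*

*Proof.* In the variables $\sqrt{1-\beta_i}\,\xi_i$, the form $A$ is the squared norm. The form $B$ is positive definite, and its matrix is tridiagonal with positive entries on all three diagonals. The Perron–Frobenius theorem gives the first assertion. Testing coordinate vectors gives the upper bounds.

On nonnegative vectors, increasing $\beta_i$ cannot increase $A$ or decrease $B$. Appending zeros to a vector of length $j$ preserves $A$ and cannot decrease $B$. This proves (ii).

In (iii), the matrix of $B$ has diagonal $(1+b,\dots,1+b,1)$ and adjacent entries $\sqrt b$. The equation has a root in the stated interval: for $m\ge2$ there is a change of sign, and for $m=1$ take $\cos\varphi=-\sqrt b/2$. Any such root gives the positive eigenvector $(\sin i\varphi)_{i=1}^m$, with eigenvalue $1+b+2\sqrt b\cos\varphi$. This must be the largest eigenvalue, which also proves uniqueness. □

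Let $f:C\to(-\infty,\infty]$ be proper, geodesically convex and lower semicontinuous, with a minimizer. For $\lambda>0$, let $J_\lambda^fx$ denote any minimizer of $f+h_x/(2\lambda)$ on $C$. One exists because closed bounded sets are compact.

**Lemma 2.3.** *(i) If $y=J^f_\lambda x$ and $p$ minimizes $f$, then*

$$0\le\lambda\big(f(y)-f(p)\big)\le-\langle\exp_y^{-1}x,\exp_y^{-1}p\rangle.$$

*(ii) Let $p,x,y\in C$ satisfy $\langle\exp_y^{-1}x,\exp_y^{-1}p\rangle\le0$. If $h_p$ is strictly convex, then $h_p(y)\le h_p(x)$, with equality only if $x=y$.*

*Proof.* Comparing $y$ with $[y,p]_t$ gives

$$2\lambda t\big(f(y)-f(p)\big)\le h_x([y,p]_t)-h_x(y).$$

Divide by $t$, let $t\downarrow0$, and use $\nabla h_x(y)=-2\exp_y^{-1}x$. For (ii), if $x\ne y$, the strictly convex function $t\mapsto h_p([y,x]_t)$ has nonnegative derivative at $0$. □

**Lemma 2.4.** *Let $0\le k<1$, and suppose that $k>c$ or that $C$ is degenerate. Then there are a segment $I\subset C$ and a $k$-demicontractive mapping $T:C\to C$, demiclosed at zero, such that $T(I)\subset I$ and $I\cap Fix(T)=\emptyset$.*

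*Proof.* We first find $p\in C$ and a segment $I=[q,q']$ of length $2\ell>0$, with $p\notin I$, such that

$$\max\{h_p(q),h_p(q')\}\le\min_Ih_p+k\ell^2.\tag{2.2}$$

For degenerate $C$ this is immediate. Otherwise use Lemma 2.1(iii) and the expansion

$$h_p(\exp_otv)=h_p(o)+c_0t^2+O(|t|^3).$$

If $c<0$, choose $c_0<0$ and take a short superlevel interval of this function around $t=0$. If $0\le c<k$, choose $0\le c_0<k$ and take $|t|\le\ell$ with $\ell$ small.

For $x\in I$, let $Tx$ be an endpoint of $I$ farthest from $x$. For $x\notin I$, let $Tx=p$. Then $Fix(T)=\{p\}$ and $d(x,Tx)\ge\ell$ on $I$, so (2.2) gives demicontractivity. Finally, $d(x_n,Tx_n)\to0$ forces $x_n\to p$. □

## 3. Main Results

The following conventions are in force in this section.

(1) The set $C$ is admissible, $k,\delta\in[0,1)$, $m\ge1$ and $\beta\in(0,1)^m$. We write $\mu=\mu(\beta)$, $\nu=\delta+(1-\delta)\mu\in(0,1)$ and $k^*=c\nu$.

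(2) A *problem* consists of proper geodesically convex lower semicontinuous functions $f_1,\dots,f_m$ on $C$ and $k$-demicontractive mappings $T_1,\dots,T_m:C\to C$, demiclosed at zero, with $\Omega\ne\emptyset$.

(3) Algorithm (1.1) is *reliable* if it converges to a point of $\Omega$ for every problem, every $x_0\in C$, and all parameters with

$$\inf_n\lambda_n>0,\qquad\inf_n\beta_n^{(i)}>0,\qquad\beta_n^{(i)}\le\beta_i\quad(1\le i\le m).$$

**Theorem 3.1.** *(a) If $k<k^*$, the algorithm is reliable.*

*(b) If $k>k^*$, it is not reliable. More precisely, there is a smooth Lipschitz $k$-demicontractive mapping $T:C\to C$ with a unique fixed point such that (1.1), with $f_i=0$, $T_i=T$ and $\beta_n^{(i)}=\beta_i$, has a locally attracting orbit of period two.*

*(c) If $k=k^*$, the algorithm is reliable except in exactly two cases: when $m=1$ and $c=1$, and when $C$ is degenerate.*

*Proof.* In (I) and (II), assume that $k<k^*$, or that $k=k^*$ and neither exception occurs. Then $c\ge0$ and every $h_p$ is strictly convex. By Lemma 2.2(ii), the assumption persists when the $\beta_i$ are decreased.

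**(I) One nested step decreases the distance.**

Let $p,u,w_1,\dots,w_m\in C$ and $h=h_p$. Put

$$y_0=u,\qquad z_i=[y_{i-1},w_i]_{1-\delta},\qquad y_i=[u,z_i]_{\beta_i},\tag{3.1}$$

and suppose that

$$h(w_i)\le h(y_{i-1})+k\,d^2(y_{i-1},w_i),\qquad1\le i\le m.\tag{3.2}$$

Write $E_i=h(y_i)-h(u)$ and $s_i=d(u,z_i)$. We claim that all $E_i\le0$, and that $E_m=0$ only if all $s_i=0$. In that case all the points $y_i,z_i,w_i$ equal $u$.

If $c=0$, then $k=0$. Convexity gives

$$E_i\le\beta_i\big(h(z_i)-h(u)\big)\le\beta_iE_{i-1},$$

and the first inequality is strict unless $s_i=0$. The claim follows from $E_0=0$.

Let $c>0$. By (2.1) and (3.2),

$$h(z_i)-h(y_{i-1})\le\frac{k-c\delta}{1-\delta}\,d^2(y_{i-1},z_i)\le c\mu\,d^2(y_{i-1},z_i).\tag{3.3}$$

With the convention $\beta_0s_0=0$, the triangle inequality gives $d(y_{i-1},z_i)\le s_i+\beta_{i-1}s_{i-1}$. Applying (2.1) on $[u,z_i]$, we obtain

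$$E_i\le\beta_i\big\{E_{i-1}+c\mu(s_i+\beta_{i-1}s_{i-1})^2-c(1-\beta_i)s_i^2\big\}.\tag{3.4}$$

Set $\xi_i=\sqrt{\beta_i\cdots\beta_m}\,s_i$. Iterating (3.4) yields

$$E_m\le c\big(\mu B(\xi)-A(\xi)\big)\le0.\tag{3.5}$$

The same computation for the first $j$ weights, together with Lemma 2.2(ii), gives $E_j\le0$ for every $j$.

Suppose that $E_m=0$ and $\xi\ne0$. Then $\xi$ minimizes $A/B$, so all $s_i>0$. Every inequality used to obtain (3.5) is an equality.

If $m=1$, equality in (3.3) gives $k=k^*$. Equality in (2.1) on $[u,z_1]$ gives $c=1$, by Lemma 2.1(ii). This case was excluded.

If $m\ge2$, then $d(y_1,z_2)=d(y_1,u)+d(u,z_2)$. Thus $u$ lies strictly between $y_1$ and $y_2$ on $[y_1,z_2]$. Strict convexity gives $h(u)<\max\{h(y_1),h(y_2)\}$, contrary to $E_1,E_2\le0$. This proves the claim.

**(II) The algorithm converges.**

Put $x_n^{(0)}=x_n$ and $x_n^{(i)}=J_{\lambda_n}^{f_i}x_n^{(i-1)}$. For each $p\in\Omega$, Lemma 2.3 and (I) give

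$$h_p(x_n)\ge h_p(x_n^{(1)})\ge\cdots\ge h_p(x_n^{(m)})\ge h_p(x_{n+1}).\tag{3.6}$$

Fix $p\in\Omega$. All terms in (3.6) have the same limit. Demicontractivity and the triangle inequality imply $d(T_ix,p)\le\frac{1+k}{1-k}d(x,p)$, so all the points generated by the algorithm lie in a bounded set.

Pass to a subsequence along which the points $x_n^{(i)}$, $y_n^{(i)}$, $T_iy_n^{(i-1)}$ and the weights converge. The limiting weights lie in $(0,\beta_i]$.

The inner products in Lemma 2.3(i) remain nonpositive in the limit. By Lemma 2.3(ii), all $x_n^{(i)}$ therefore have the same limit $x^*$. Lemma 2.3(i) and $\inf\lambda_n>0$ now give $f_i(x_n^{(i)})\to\min f_i$. By lower semicontinuity, $x^*$ minimizes every $f_i$.

The limiting points satisfy (3.1) and (3.2) for the limiting weights, with $u=x^*$ and $E_m=0$. By (I), both $y_n^{(i-1)}$ and $T_iy_n^{(i-1)}$ tend to $x^*$ along the subsequence. Demiclosedness gives $x^*\in\Omega$. Taking $p=x^*$ in (3.6) shows that the whole sequence converges.

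**(III) A planar model for a cycle.**

Now let $k>k^*$. By Lemma 2.1(iii), choose $p,o,v$ with $c_0\nu<k$. For $P=(t,r)\in\mathbb R^2$, put $H(P)=r+c_0t^2$. We write $t(P)$ and $r(P)$ for the coordinates. Then

$$H((1-s)P+sP')=(1-s)H(P)+sH(P')-c_0s(1-s)\big(t(P)-t(P')\big)^2.\tag{3.7}$$

Let $\xi$ be a positive minimizer of $A/B$. Set

$$s_i=\xi_i/\sqrt{\beta_i\cdots\beta_m},\qquad a=\beta_ms_m/2,\qquad Y_0=(-a,0).$$

Define successively points $W_i$ and

$$Z_i=\delta Y_{i-1}+(1-\delta)W_i,\qquad Y_i=(1-\beta_i)Y_0+\beta_iZ_i\tag{3.8}$$

as follows. Choose $t(W_i)$ so that $t(Z_i)=-a+(-1)^{m-i}s_i$. Put $\theta_i=t(W_i)-t(Y_{i-1})$, and choose $r(W_i)$ so that

$$H(W_i)=H(Y_{i-1})+c_0\nu\theta_i^2.$$

The alternating signs give $(1-\delta)|\theta_i|=s_i+\beta_{i-1}s_{i-1}>0$. By (3.7), the numbers $H(Y_i)-H(Y_0)$ satisfy (3.4) with equality and with $c_0$ in place of $c$. Hence

$$H(Y_m)-H(Y_0)=c_0\big(\mu B(\xi)-A(\xi)\big)=0.$$

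Since $t(Y_m)=a$, it follows that $Y_m=(a,0)$. Since $c_0\nu<k$, we also have

$$H(W_i)<H(Y_{i-1})+k\big(t(W_i)-t(Y_{i-1})\big)^2.\tag{3.9}$$

**(IV) Transfer to the manifold.**

Equations (3.8) determine $Z_i$ and $W_i$ continuously from $Y_0,\dots,Y_m$. After a small perturbation of $Y_1,\dots,Y_{m-1}$ that preserves (3.9), we may assume that the numbers $|t(Y_i)|$, $0\le i<m$, are nonzero and distinct.

Let $h=h_p$ and $e=\nabla h(o)/\|\nabla h(o)\|^2$. For small $\varepsilon>0$, define

$$y_i^\pm=\exp_o\big(\pm\varepsilon\,t(Y_i)v+\varepsilon^2r(Y_i)e\big),$$

$$z_i^\pm=[y_0^\pm,y_i^\pm]_{1/\beta_i},\qquad w_i^\pm=[y_{i-1}^\pm,z_i^\pm]_{1/(1-\delta)}.$$

These points lie in a small convex ball about $o$ contained in $C$. For each sign they satisfy (3.1) exactly, and $y_m^\pm=y_0^\mp$.

In normal coordinates at $o$, the Christoffel symbols vanish at the origin. The geodesic equation therefore gives, for each fixed real $s$,

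$$[x,y]_s=(1-s)x+sy+O\big((|x|+|y|)^3\big).\tag{3.10}$$

Thus $w_i^\pm$ has coordinates $\pm\varepsilon t(W_i)v+\varepsilon^2r(W_i)e+O(\varepsilon^3)$. Since $v\perp\nabla h(o)$, Taylor's formula yields

$$h(w_i^\pm)-h(y_{i-1}^\pm)=\varepsilon^2\big(H(W_i)-H(Y_{i-1})\big)+O(\varepsilon^3),$$

$$d^2(w_i^\pm,y_{i-1}^\pm)=\varepsilon^2\big(t(W_i)-t(Y_{i-1})\big)^2+O(\varepsilon^3).$$

By (3.9), the inequalities (3.2) hold strictly for both signs when $\varepsilon$ is small.

**(V) Construction of the smooth mapping.**

Let $(q,w)$ be one of the $2m$ pairs $(y_{i-1}^\pm,w_i^\pm)$. The points $q$ are distinct. For small $\varepsilon$ we have $\sigma:=d(q,w)\le D:=d(p,w)$.

For $s\in[0,1]$, put $w(s)=[p,w]_s$ and $\ell=(1-s)D$. The function $\sigma\mapsto\sigma^2-(\sigma-\ell)_+^2$ is nondecreasing on $[0,\infty)$. Hence

$$\sigma^2-d^2(q,w(s))\le\sigma^2-(\sigma-\ell)_+^2\le D^2-(D-\ell)^2=h(w)-h(w(s)).$$

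The last expression is nonnegative and $0\le k<1$, so

$$h(w(s))-k\,d^2(q,w(s))\le h(w)-k\sigma^2<h(q).$$

By compactness of $[0,1]$, there is a ball $U_q$ about $q$ on which

$$h(w(s))<h(x)+k\,d^2(x,w(s)),\qquad x\in U_q,\ 0\le s\le1.\tag{3.11}$$

Take these balls disjoint and contained in $C\setminus\{p\}$. Choose smooth functions $\chi_q$ with values in $[0,1]$, compactly supported in $U_q$ and equal to $1$ near $q$. Define $Tx=[p,w]_{\chi_q(x)}$ on $U_q$, and $Tx=p$ outside the balls.

The mapping $T$ is smooth and constant outside a compact set, so it is Lipschitz. The strict inequality (3.11) excludes fixed points in the balls. Therefore $Fix(T)=\{p\}$, and $T$ is $k$-demicontractive.

With $f_i=0$ and $T_i=T$, the iteration map $x_n\mapsto x_{n+1}$ exchanges $y_0^+$ and $y_0^-$. The mapping $T$ is constant near every point at which this orbit evaluates it. By (3.10), as $\varepsilon\to0$ the differentials of the iteration map at $y_0^\pm$ tend to $\tau_m\,\mathrm{Id}$ in normal coordinates, where

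$$\tau_0=1,\qquad\tau_i=1-\beta_i+\beta_i\delta\tau_{i-1}\in(0,1).$$

The orbit is therefore attracting for small $\varepsilon$. This proves (b).

**(VI) The exceptional cases.**

If $C$ is degenerate, take $f_i=0$ and let every $T_i$ be the mapping of Lemma 2.4. A sequence starting in $I$ stays in $I$.

If $m=1$, $c=1$ and $k=k^*$, then $(1-\delta)\beta_1=1-k$. With $f_1=0$ and constant weight, the iteration is $x_{n+1}=[x_n,Tx_n]_{1-k}$. Take an interior point $p$ and a smooth cutoff $0\le\chi\le1$ with sufficiently small support, equal to $1$ near $p$. Put

$$Tx=\exp_p\big(-s(x)\exp_p^{-1}x\big),\qquad s(x)=\tfrac{1+k}{1-k}\chi(x).$$

Then $Fix(T)=\{p\}$, and $T$ is $k$-demicontractive because $s^2\le1+k(1+s)^2$ for $0\le s\le\frac{1+k}{1-k}$. Near $p$ the iteration is the geodesic reflection in $p$, so it does not converge unless $x_0=p$. □

**Remark 3.2.** (i) If $c>0$, then $k^*\to c$ as $\delta\to1$. By Lemma 2.4, when $k>c$ no method that only applies $T$ and takes points on segments between earlier points can converge to $Fix(T)$ for all demiclosed $k$-demicontractive $T$ and all starting points. This includes methods with adaptive or vanishing weights.

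(ii) For a closed ball of radius $R<\pi/2$ in the unit sphere, $c=2R\cot2R$. Thus (1.2) is explicit there. For $R>\pi/4$, smooth quasinonexpansive mappings already produce cycles.

(iii) In the Euclidean plane $C=\mathbb C$, linear mappings suffice for failure when $k>k^*$. In (IV), take $p$ as the origin. Move $y_m^+$ slightly outward and recompute $z_m^+$ and $w_m^+$, keeping (3.2) strict. The mappings $T_iz=(w_i^+/y_{i-1}^+)z$ are $k$-demicontractive, and $x_{n+1}=(y_m^+/y_0^+)x_n$. Every nonzero orbit is unbounded. Complex multiplication is a familiar test of parameter bounds; see, e.g., [5].

We next determine how far the curvature assumption of [4] can be weakened.

**Corollary 3.3.** *Let $C=M$ be simply connected and without conjugate points, and fix $m$. The algorithm is reliable for every $\beta\in(0,1)^m$ if and only if $c\ge0$ and $k\le c\delta$. For $k=\delta>0$, this holds exactly when $M$ is Hadamard. For $k=0$, it holds exactly when $M$ has no focal points.*

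*Proof.* We recall two classical facts (cf. [16, 17]). Let $\gamma$ be a unit speed geodesic with $\gamma(0)=p$, and let $J\neq0$ be a normal Jacobi field with $J(0)=0$. For $r>0$,

$$\tfrac12\mathrm{Hess}\,h_p(J(r),J(r))=r\langle J'(r),J(r)\rangle.$$

After division by $\|J(r)\|^2$, this is $1-Kr^2/3+O(r^3)$, where $K$ is the sectional curvature of the plane spanned by $\gamma'(0)$ and $J'(0)$. Hence $c=1$ exactly when $M$ is Hadamard.

Absence of focal points means that $\langle J'(r),J(r)\rangle>0$ for all such $J$ and $r$. This implies $c\ge0$. Conversely, let $c\ge0$, and let $\tilde J$ be the Jacobi field with $\tilde J(-1)=0$ and $\tilde J(r)=J(r)$. Extend $J$ by zero to $[-1,0]$. The extension is not a Jacobi field, so the index lemma gives

$$\langle J'(r),J(r)\rangle>\langle\tilde J'(r),\tilde J(r)\rangle\ge0.$$

Thus there are no focal points. Every $\mathrm{Hess}\,h_p$ is then positive definite, so $M$ is not degenerate.

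Since $\mu(\beta)>0$ and $\inf_\beta\mu(\beta)=0$, the assertions follow from Theorem 3.1. □

The classes of Hadamard manifolds, manifolds without focal points and manifolds without conjugate points are distinct even in the simply connected case, by Gulliver's examples [8]. We now turn to the assumption $k\le\delta$.

**Corollary 3.4.** *Let $M$ be Hadamard, $\delta=0$ and $0<k<1$.*

*(i) For $m=2$, the algorithm is reliable if and only if*

$$\beta_1<(1-k)^2\qquad\text{and}\qquad\beta_2\le\frac{(1-k)^2-\beta_1}{1-k-(1+k)\beta_1}.$$

*(ii) For $\beta=(b,\dots,b)$, it is reliable for every $m$ if and only if $b\le\big(\frac{1-k}{1+k}\big)^2$.*

*Proof.* In (i), reliability means that $A-kB$ is positive semidefinite. This is equivalent to

$$1-k-(1+k)\beta_1>0,\qquad\big(1-k-(1+k)\beta_1\big)(1-k-\beta_2)\ge k^2\beta_1.$$

Rearranging and using $\beta_2>0$ gives (i). By Lemma 2.2(iii), $\mu(b,\dots,b)$ exceeds $\frac{1-\sqrt b}{1+\sqrt b}$ and tends to it as $m\to\infty$. This gives (ii). □

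Since Theorem 3.1(b) uses a single mapping, (i) is also the exact range for the Ishikawa iteration with constant weights. For $b=\frac12$, the critical constants are $\frac12$ for $m=1$ and $\frac14$ for $m=2$, and they tend to $3-2\sqrt2$.

**Corollary 3.5.** *Let $c>0$ and $\kappa:=\frac{k/c-\delta}{1-\delta}>0$. If the algorithm is reliable, there is a problem on which it needs at least $\frac12\big(\frac{1+\kappa}{1-\kappa}\big)^{m-1}$ iterations to halve the distance to $\Omega$, for every $x_0\notin\Omega$ and all weights $\beta_n^{(i)}\le\beta_i$.*

*Proof.* Reliability gives $\kappa\le\mu<1$. By Lemma 2.2(i), $\beta_i\le\frac{1-\kappa}{1+\kappa}$ for $i<m$. Take $f_i=0$, $T_1\equiv p$ and $T_2=\dots=T_m=\mathrm{Id}$. Then

$$d(x_{n+1},p)=\Big(1-(1-\delta)\prod_{i=1}^m\beta_n^{(i)}\Big)d(x_n,p),$$

and Bernoulli's inequality gives the bound. □

In contrast, if $c>0$ and $k\le c\delta$, the constant weights $m/(m+1)$ are allowed. They halve the distance in this problem within $\lceil2/(1-\delta)\rceil$ iterations.

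Finally, we find the speed of convergence at the critical value.

**Theorem 3.6.** *Let $M$ be Hadamard, $m\ge2$ and $\beta_n^{(i)}=\beta_i$. For $p\in\Omega$, put $R=d(x_0,p)$ and*

$$\rho_n=\max_id\big(y_n^{(i-1)},T_iy_n^{(i-1)}\big).$$

*There is $\Lambda=\Lambda(k,\delta,\beta)$ such that, for all $N\ge1$,*

$$\min_{n<N}\rho_n\le\begin{cases}\Lambda RN^{-1/2},&k<k^*,\\ \Lambda RN^{-1/4},&k=k^*.\end{cases}$$

*If $k=k^*$, then for every $N$ there is a linear problem in the Euclidean plane with $R>0$ and $\min_{n<N}\rho_n\ge\Lambda^{-1}RN^{-1/4}$.*

*Proof.* We may assume $R>0$. Implied constants depend only on $k,\delta,\beta$.

**(I) The upper bounds.**

Apply the notation of (3.1)–(3.5) to the $n$th iteration, and put $s=\max_is_i$. Then $\rho_n\le2s/(1-\delta)$. Also $s\lesssim R$, because $u$ and every $y_i$ lie within distance $R$ of $p$. By (3.6), the sum of $-E_m$ over all iterations is at most $R^2$.

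If $k<k^*$, we may replace $\mu$ in (3.3)–(3.5) by a smaller positive number. Then $-E_m\gtrsim s^2$, and summation gives the first bound.

Let $k=k^*$. It suffices to prove $-E_m\gtrsim s^4/R^2$. Put $a_i=d(u,y_i)=\beta_is_i$. Keeping $d(y_1,z_2)$ in the derivation of (3.5) gives

$$-E_m\ge(A-\mu B)(\xi)+\mu\beta_2\cdots\beta_m\big\{(a_1+s_2)^2-d^2(y_1,z_2)\big\}.\tag{3.12}$$

Both terms are nonnegative. By Lemma 2.2(i), homogeneity and compactness, either the first term is $\gtrsim s^2$, or $s_1,s_2\gtrsim s$. Only the second case needs further argument.

Put $L=d(y_1,y_2)$, $t=a_1/(a_1+a_2)$, $q=[y_1,y_2]_t$ and $\Delta=(a_1+a_2)^2-L^2$. Applying (2.1) to $h_u$ and to $h_p$, and using $E_1,E_2\le0$, gives

$$d^2(u,q)\le t(1-t)\Delta,\qquad t(1-t)L^2\le h_p(u)-h_p(q)\le2R\,d(u,q).$$

Hence $\Delta\ge t(1-t)L^4/(4R^2)$. If $L\ge(a_1+a_2)/2$, this yields $\Delta\gtrsim s^4/R^2$. Otherwise $\Delta\gtrsim s^2\gtrsim s^4/R^2$ directly. Since $d(y_1,z_2)\le L+s_2-a_2$, the expression in braces in (3.12) is at least $\Delta$. This proves the second bound.

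**(II) The lower bound.**

Take the nonzero numbers $\theta_j$ from step (III) of the proof of Theorem 3.1. On $\mathbb C$, let $f_j=0$ and $T_jz=\omega_jz$, where

$$\omega_j=\frac{\exp\big(\sqrt{-1}\,(1-k)\theta_j\varepsilon\big)-k}{1-k}.$$

Then $|\omega_j|^2=1+k|1-\omega_j|^2$. For small $\varepsilon\ne0$, each $T_j$ is $k$-demicontractive with unique fixed point $0$. The iteration has the form $x_{n+1}=G(\varepsilon)x_n$, with $G$ analytic.

Start from $u=1$. Since $\omega_j=1+\sqrt{-1}\,\theta_j\varepsilon+O(\varepsilon^2)$, induction gives

$$z_j=1+\sqrt{-1}\,(-1)^{m-j}s_j\varepsilon+O(\varepsilon^2),$$

where the $s_j$ are those of the planar model. Here (2.1), (3.2) and (3.3) are equalities. Thus (3.4), with $\varepsilon s_j$ in place of $s_j$, is an equality up to $O(|\varepsilon|^3)$. Because $A(\xi)=\mu B(\xi)$, we obtain $|G(\varepsilon)|^2=1+O(|\varepsilon|^3)$.

Moreover, $G(-\varepsilon)=\overline{G(\varepsilon)}$, so $|G|^2$ is even. Therefore $|G(\varepsilon)|^2=1+O(\varepsilon^4)$. Choose $\varepsilon=\eta N^{-1/4}$ with a small constant $\eta>0$. For $n<N$ we then have $|x_n|\ge R/2$ and

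$$\rho_n\ge|1-\omega_1|\,|x_n|\gtrsim RN^{-1/4}.\qquad\square$$

## 4. Conclusion

On admissible domains of dimension at least two, formula (1.2) and the two exceptions in Theorem 3.1(c) describe exactly when algorithm (1.1) is reliable. The theorem of [4] extends beyond nonpositive curvature when $c>0$ and $k\le c\delta$, but its case $k=\delta>0$ forces $c=1$. It also extends to $k>\delta$ on Hadamard manifolds for suitably restricted weights, at a worst-case cost exponential in the number of mappings.
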